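# Graph Planning for All Expected Horizons in $\tilde O(nm\log W)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with expected finite horizon, a planner fixes an infinite path in a weighted graph. An adversary then chooses a stopping-time distribution with mean $T$ so as to minimize the expected sum of weights. For graphs with $n$ vertices, $m$ edges and integer weights bounded by $W$, Chatterjee and Doyen showed that stationary plans are optimal. They computed the value for one initial vertex and one $T$ in time $O(n^{16}\log(nW)\log T)$.

We show that at most $n$ stationary strategies provide optimal plans for all initial vertices and all horizons, and that the number $n$ is tight. We solve all these instances together with $O((nm+n^2\log n)\log(nW))$ arithmetic operations, or with $O(n^2m)$ operations independently of the weights. For polynomially bounded weights, we prove that the problem is equivalent to all-pairs shortest paths under subcubic reductions. The recent algorithm of Alman and Vassilevska Williams then gives a truly subcubic running time for such weights. All our algorithms are deterministic.

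## 1 Introduction

*Planning with an uncertain horizon.* Finite-horizon planning asks for a path that collects the largest weight in a prescribed number of steps. When only the mean $T$ of the duration is known, a robust plan has to perform well under every stopping-time distribution with that mean. This problem was introduced by Chatterjee and Doyen [6].

*Previous bounds.* The main results of [6] are that stationary plans are optimal and that the problem is solvable in polynomial time. Their algorithm decides whether the value is nonnegative in time $O(n^{16}\log T)$, and computes the value in time $O(n^{16}\log(nW)\log T)$. They anticipated that faster algorithms exist. Their later work [7] treats Markov chains and Markov decision processes, where the exact problem is Positivity-hard. We know of no better bound for graphs.

*Results.* Our contributions are as follows (see also Table 1).

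- **Plan complexity.** As a function of $T$, the value at each vertex is a maximum of at most $n$ affine functions. One family of at most $n$ stationary strategies serves all vertices and horizons, and the number $n$ is tight (Theorem 1).
- **Algorithms.** We compute a table of size $O(n^2)$ that describes the value for all vertices and horizons. This takes $O((nm+n^2\log n)\log(nW))$ operations, or $O(n^2m)$ operations (Theorem 2).
- **Equivalence with shortest paths.** For polynomially bounded weights, an $O(n^{3-\varepsilon})$ algorithm for all-pairs shortest paths (APSP), with $0<\varepsilon<1$, computes the table in time $O(n^{3-\varepsilon/3}\log^3 n)$ (Theorem 3). With [1] this gives $O(n^{2.9999})$. Conversely, deciding the sign of a single value with $T=1$ is as hard as the decision version of directed minimum-weight cycle, by a reduction that preserves sparsity (Theorem 4).

| | instances solved | running time |
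|---|---|---|
| [6], sign of the value | one vertex, one $T$ | $O(n^{16}\log T)$ |
| [6], value | one vertex, one $T$ | $O(n^{16}\log(nW)\log T)$ |
| **Theorem 2** | all vertices, all $T$ | $O((nm+n^2\log n)\log(nW))$ |
| **Theorem 2** | all vertices, all $T$ | $O(n^2m)$ |
| **Theorem 3** with [1], for $W=n^{O(1)}$ | all vertices, all $T$ | $O(n^{2.9999})$ |

*Table 1: Planning under an adversarial distribution. In the last three rows, each value is afterwards available in $O(\log n)$ operations.*

*Techniques and related work.* We start from the observation of [6] that the value of a plan is the greatest height at $T$ of a line lying below its utilities. For a fixed slope, finding the best plan is a one-player energy game, where stationary strategies are known to be optimal [3]. The difficulty is the choice of slope. Our key step shows that each vertex contributes one candidate slope, independent of $T$.

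For a single slope, the energy game is solved in time $\tilde O(nm)$ by the iteration of Brim and Chaloupka [4]; see also [5, 8]. We show that this iteration handles $n$ increasing slopes within the same bound, which allows a simultaneous search for all candidates. Comin and Rizzi [9] also reuse energy values along increasing thresholds, in a pseudo-polynomial algorithm for mean-payoff games.

Our subcubic version uses hitting sets for long paths [16, 18]. Our hardness proof matches the start and end of a path through index-dependent weights, an idea used for hop-bounded paths in [14]. An all-pairs energy problem was shown APSP-hard in [10].

## 2 Preliminaries

*Weighted graphs.* Let $G=\langle V,E,w\rangle$ be a directed graph with $n\ge2$ vertices, $m$ edges, and integer weights in $[-W,W]$, where $W\ge2$. We assume that every vertex has an outgoing edge, since vertices with no infinite path can be deleted in linear time. Paths may repeat vertices. For $N\subseteq V$, an *$N$-path* is a finite path with at least one edge whose inner vertices all lie in $N$. Its first and last vertex are unrestricted.

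*Plans and values.* A *plan* is an infinite path $\rho$. Let $S_k=S_k(\rho)$ be the total weight of its first $k$ edges. Following [6], the utility at time $t\ge0$ is $u_t=S_{t+1}$. For $T\ge0$ let
$$\mathit{val}(\rho,T)=\inf_\delta\sum_{t\ge0}\delta(t)\,u_t,\qquad \mathit{val}(s,T)=\sup_{\rho\text{ from }s}\mathit{val}(\rho,T),$$
where $\delta$ ranges over the probability distributions on $\mathbb N$ with mean $T$.

A *stationary strategy* selects one outgoing edge at each vertex. From each vertex it induces a *stationary plan* $AC^\omega$, where $C$ is a cycle and $|A|+|C|\le n$.

*Costs and deficits.* Given a slope $M\in\mathbb R$, the *cost* of an edge $e$ is $\ell_M(e)=M-w(e)$. The *deficit* of a plan is the supremum of the costs of its nonempty prefixes:
$$r_M(\rho)=\sup_{k\ge1}(Mk-S_k),\qquad r_M(v)=\inf_{\rho\text{ from }v}r_M(\rho).$$
Deficits may be $+\infty$. Write $x^+=\max(0,x)$. Then $r_M(v)^+$ is the minimum initial credit at $v$ for the weights $w-M$. Splitting off the first edge of a plan shows that $f=r_M$ satisfies
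$$f(v)=\min_{(v,x)\in E}\big(\ell_M(v,x)+f(x)^+\big)\quad\text{for all }v\in V.\tag{1}$$
We denote by $\sigma_M$ any stationary strategy that selects minimizing edges in (1) for $f=r_M$.

*Critical slopes.* The *critical slope* of a vertex $v$ is
$$\mu(v)=\sup_{\rho\text{ from }v}\ \inf_{k\ge1}\frac{S_k(\rho)}k.$$
Let $\Lambda=\{\mu(v)\mid v\in V\}$. The *value table* of $G$ consists of $\Lambda$ and the numbers $r_M(s)$ for $M\in\Lambda$ and $s\in V$.

*Model of computation.* Arithmetic operations and comparisons have unit cost. All numbers used to compute the table are rationals of $O(\log(nW))$ bits. The horizon $T$ occurs only in queries.

## 3 Expected Finite-horizon: All Horizons at Once

We first state the two results of this section.

**Theorem 1.** *For all vertices $s$ and all $T\ge0$,*
$$\mathit{val}(s,T)=\max_{M\in\Lambda}\big(M(T+1)-r_M(s)\big).$$
*If $M$ attains the maximum, then $\sigma_M$ induces an optimal plan from $s$. Thus at most $n$ stationary strategies suffice for all $s$ and $T$. For every $n$, some graph requires $n$ of them.*

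**Theorem 2.** *The value table can be computed deterministically in time $O((nm+n^2\log n)\log(nW))$, and also in time $O(n^2m)$. Afterwards, for any vertex $s$ and rational $T\ge0$, the value is obtained in $O(\log n)$ operations and an optimal stationary plan in $O(m)$ operations.*

### 3.1 Theorem 1: Plan Complexity

#### 3.1.1 From distributions to deficits

Fix $T$. For a plan $\rho$ define
$$g_\rho(M)=M(T+1)-r_M(\rho)=\inf_{k\ge1}\big(S_k+M(T+1-k)\big)=\inf_{t\ge0}\big(u_t+M(T-t)\big).$$
The first lemma is the geometric interpretation of [6]. We include a short proof.

**Lemma 1.** *For every plan $\rho$, we have $\mathit{val}(\rho,T)=\max_{M\in\mathbb R}g_\rho(M)$.*

*Proof.* Taking expectations in $u_t\ge g_\rho(M)+M(t-T)$ gives $\mathit{val}(\rho,T)\ge g_\rho(M)$.

For the converse, let $\varphi(x)=\mathit{val}(\rho,x)$ for $x\ge0$. This function is finite because $|u_t|\le W(t+1)$, and it is convex because distributions can be mixed. Dirac distributions give $\varphi(t)\le u_t$ for $t\in\mathbb N$.

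If $T>0$, let $M$ be a subgradient of $\varphi$ at $T$. Then $u_t\ge\varphi(t)\ge\varphi(T)+M(t-T)$ for all $t$, so $g_\rho(M)\ge\varphi(T)$. If $T=0$, then $\varphi(0)=u_0=g_\rho(-W)$. ∎

**Lemma 2.** *Let $f:V\to\mathbb R\cup\{\infty\}$ satisfy (1), and let $\rho$ be a plan from $s$ that uses only minimizing edges. Then $r_M(\rho)\le f(s)$. In particular, the plan of $\sigma_M$ from $s$ has deficit $r_M(s)$.*

*Proof.* Assume $f(s)<\infty$, and let $\rho$ visit $v_0,v_1,\dots$ For $k\ge1$,
$$\ell_M(v_{k-1},v_k)+f(v_k)^+=f(v_{k-1})\le f(v_{k-1})^+.$$
By induction, $Mk-S_k+f(v_k)^+\le f(s)$ for all $k\ge1$. Since $f(v_k)^+\ge0$, the claim follows. ∎

Consider a stationary plan $\rho=AC^\omega$. Let $p=|A|+|C|$, and let $M_C$ be the mean weight of $C$. Each traversal of $C$ costs $|C|(M-M_C)$, and therefore
$$r_M(\rho)=\begin{cases}\max_{1\le k\le p}(Mk-S_k)&\text{if }M\le M_C,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

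**Lemma 3.** *Each $\mu(v)$ is a fraction in $[-W,W]$ with denominator at most $n$. Moreover, $r_M(v)\le0$ if and only if $M\le\mu(v)$.*

*Proof.* A plan satisfies $r_M(\rho)\le0$ exactly when $M\le\inf_kS_k/k$. By Lemma 2, $r_M(v)\le0$ holds exactly when some plan from $v$ has this property, and then a stationary plan has it. So the supremum defining $\mu(v)$ is a maximum over the finitely many stationary plans, and the equivalence follows.

By (2), a stationary plan has $\inf_kS_k/k=\min\{M_C,S_1/1,\dots,S_p/p\}$, which is a fraction of the stated form. ∎

#### 3.1.2 Critical slopes are sufficient

The idea is that an optimal line touches the utilities at some time not later than $T$. We rotate the line about that point until its slope is the critical slope of the vertex visited there.

**Lemma 4 (Rotation).** *For all $s$ and $T$, there are $M'\in\Lambda$ and a plan $\rho'$ from $s$ with $g_{\rho'}(M')\ge\mathit{val}(s,T)$.*

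*Proof.* Let $\lambda=\mathit{val}(s,T)$. By Lemmas 1 and 2, every plan from $s$ is matched or exceeded in value by a stationary plan. There are finitely many of these, so some stationary plan $\rho=AC^\omega$ and some slope $M$ satisfy $g_\rho(M)=\lambda$.

As $\lambda$ is finite, (2) gives $M\le M_C$. For all $x\le M$ we then have
$$g_\rho(x)=\min_{1\le k\le p}\big(S_k+x(T+1-k)\big).$$
If every index attaining this minimum at $x=M$ were larger than $T+1$, a small decrease of $x$ would give $g_\rho(x)>\lambda$, contradicting Lemma 1. Hence some minimizing index $k$ satisfies $k\le T+1$.

Let $v$ be the vertex reached after $k$ edges. Since $k$ attains the infimum defining $g_\rho(M)$, we have $S_j-S_k\ge M(j-k)$ for all $j>k$. Thus $M':=\mu(v)\ge M$.

Let $\rho'$ follow $\rho$ for $k$ edges and then follow $\sigma_{M'}$, and write $S'_j=S_j(\rho')$. For $1\le j\le k$ we have $T+1-j\ge0$, so
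$$S'_j+M'(T+1-j)\ \ge\ S_j+M(T+1-j)\ \ge\ \lambda.$$
For $j>k$, Lemmas 2 and 3 give $S'_j-S'_k\ge M'(j-k)$, so
$$S'_j+M'(T+1-j)\ \ge\ S'_k+M'(T+1-k)\ \ge\ \lambda.$$
Hence $g_{\rho'}(M')\ge\lambda$. ∎

By Lemmas 1 and 2, for every $M$ the plan of $\sigma_M$ from $s$ has value at least $M(T+1)-r_M(s)$. By Lemma 4, this quantity reaches $\mathit{val}(s,T)$ for some $M\in\Lambda$. Together with the following example, this proves Theorem 1.

**Example 1.** Take the vertices $0,\dots,n-1$, a self-loop of weight $i$ on each vertex $i$, and an edge $(0,i)$ of weight $-i^2$ for each $i\ge1$. There are $n$ stationary strategies, one for each successor $i$ of vertex $0$. From vertex $0$, strategy $i$ has utilities $u_t=it-i^2$ and value $iT-i^2$. For $T=2j$ this value is $j^2-(i-j)^2$, so $j$ is the only optimal stationary strategy.

**Remark 1.** In this example, $M(T+1)-r_M(0)=MT-\lceil M\rceil^2$ for $0<M\le n-1$. For $T>0$, every integer in this range is a strict local maximum. The best slope therefore cannot be found by a search that relies on concavity.

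### 3.2 Theorem 2: Algorithm and Complexity Analysis

#### 3.2.1 Algorithm

The procedure $\mathsf{Sweep}$ computes the deficits for an increasing list of slopes. It maintains the set $Z$ of vertices whose deficit may still be nonpositive. We always write $N=V\setminus Z$. One execution of lines 4–7 is called a *step*.

**Algorithm 1: $\mathsf{Sweep}(M_1<\dots<M_q)$**

```
1  Z ← V;  π(v) ← 0 for all v ∈ V
2  for M = M_1, …, M_q do
3     repeat
4        for all v ∈ V:  D(v) ← least cost, for slope M, of an
                                N-path from v to Z (∞ if none)
5        for all v ∈ N:  π(v) ← D(v)
6        X ← { v ∈ Z | D(v) > 0 }
7        Z ← Z \ X
8     until X = ∅
9     output D for the slope M
```

**Lemma 5 (Invariants).** *At the start of every step:*

- *(a) $\pi$ takes values in $[0,\infty]$ and is zero on $Z$;*
- *(b) $\pi(v)\le\ell_M(v,x)+\pi(x)$ for every edge $(v,x)$ with $v\in N$;*
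- *(c) every cycle contained in $N$ has positive cost.*

*Proof.* Initially $N=\varnothing$ and $\pi=0$. Increasing $M$ increases all costs, so it preserves the three properties.

Now consider a step. The symbols $N$ and $Z$ refer to its start, and $\pi'$ is the value of $\pi$ after line 5. By (c), line 4 is well defined, and every least-cost $N$-path to $Z$ has distinct inner vertices. Splitting off the first edge gives
$$D(v)=\min_{(v,x)\in E}\big(\ell_M(v,x)+\pi'(x)\big)\quad\text{for all }v\in V.\tag{3}$$

For $v\in N$, summing (b) along an $N$-path to $Z$ gives $D(v)\ge\pi(v)\ge0$. So (a) is preserved.

By (3), inequality (b) holds for $\pi'$ at every $v\in N$. It holds strictly at every $v\in X$, because $\pi'(v)=0<D(v)$. So (b) is preserved.

Finally, take a cycle in $N\cup X$ that meets $X$. Each of its vertices in $N$ reaches $X\subseteq Z$ along the cycle, so $\pi'$ is finite on the whole cycle. We sum (b) for $\pi'$ around the cycle. At least one inequality is strict, so the cost is positive. Hence (c) is preserved. ∎

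**Lemma 6 (Correctness of $\mathsf{Sweep}$).** *The output for slope $M$ is $r_M$. The total number of steps is at most $n+q$.*

*Proof.* When $X=\varnothing$, we have $D\le0$ on $Z$ and $D\ge0$ on $N$. Thus $\pi'=D^+$, and (3) says that $D$ satisfies (1). Lemma 2 gives $r_M\le D$.

Conversely, take a plan from $v$. If it visits $Z$ after at least one edge, its shortest such prefix is an $N$-path and costs at least $D(v)$. Otherwise it stays in $N$ after the first edge. Then the costs of its prefixes tend to infinity, by (c) and the finiteness of the set of simple cycles. In both cases its deficit is at least $D(v)$.

Exactly $q$ steps have $X=\varnothing$. Every other step removes a vertex from $Z$, and no vertex ever returns. ∎

**Lemma 7.** *The value table can be computed by $O(\log(nW))$ calls to $\mathsf{Sweep}$, each with $q\le n$, and $O(n^2)$ further operations per call.*

*Proof.* Let $b_v=\lfloor n^2\mu(v)\rfloor$, an integer in $[-n^2W,n^2W]$. By Lemma 3, an integer $b$ satisfies $b\le b_v$ if and only if $r_{b/n^2}(v)\le0$.

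We run the $n$ binary searches for the numbers $b_v$ simultaneously. In each round, every search asks for one slope. After sorting these slopes and removing duplicates, one call to $\mathsf{Sweep}$ answers all of them. There are $O(\log(nW))$ rounds.

Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. So $\mu(v)$ is the only such fraction in $[b_v/n^2,(b_v+1)/n^2)$, and we find it by trying each denominator. A last call to $\mathsf{Sweep}$, on the sorted set $\Lambda$, completes the table. ∎

#### 3.2.2 Complexity analysis

*Cost of a step.* By (a) and (b), a vertex with $\pi(v)=\infty$ cannot reach $Z$. We set $D(v)=\infty$ for these vertices and leave them out. Every remaining edge $(v,x)$ with $v\in N$ has nonnegative reduced cost $\ell_M(v,x)+\pi(x)-\pi(v)$, as in Johnson's method [12].

One backward run of Dijkstra's algorithm from $Z$ on these edges computes $D-\pi$ on the remaining vertices of $N$. Then (3) gives $D$ on $Z$. A step thus takes time $O(m+n\log n)$ [11], and Lemmas 6 and 7 give the first bound of Theorem 2. Every finite value of $D$ or $\pi$ is the cost of at most $n$ edges for one of the slopes, so it has $O(\log(nW))$ bits.

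*A bound independent of the weights.* For the second bound, we find the critical slopes in nonincreasing order.

**Lemma 8.** *Let $F\subsetneq V$ and $U=V\setminus F$. Suppose that $\mu$ is known on $F$, and that $\mu(z)\ge\mu(v)$ for all $z\in F$ and $v\in U$. Then a vertex of $U$ with largest critical slope, and this slope, can be found in time $O(nm)$.*

*Proof.* Consider the cycles contained in $U$, and the $U$-paths from $U$ to $F$ with at most $n$ edges. At least one of these exists, since every vertex has a successor. Let $P$ be one with the largest mean weight $\beta$. We find $P$ in time $O(nm)$, using Karp's maximum-mean-cycle algorithm [13] for the cycles and dynamic programming on the number of edges for the paths. Let $M=\min(\beta,\min_{z\in F}\mu(z))$, where $\min\varnothing=\infty$.

First, $\mu(v)\le M$ for every $v\in U$. Indeed, every prefix of the plan of $\sigma_{\mu(v)}$ from $v$ has mean weight at least $\mu(v)$. This plan either reaches $F$ within $n$ edges, or repeats a cycle in $U$ whose mean is at least $\mu(v)$ by (2). So $\mu(v)\le\beta$. Also $\mu(v)\le\mu(z)$ for all $z\in F$, by assumption.

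Second, let $0=c_0,c_1,\dots,c_k$ be the costs of the prefixes of $P$ for slope $M$, where $k=|P|$. Since $M\le\beta$, we have $c_k\le0$, so the largest of these costs is attained at some index $j<k$. Let $v\in U$ be the vertex at position $j$.

From $v$, follow the rest of $P$. Then repeat $P$ forever if it is a cycle, and follow $\sigma_M$ otherwise. In the latter case the last vertex $z$ of $P$ has $r_M(z)\le0$. In both cases every prefix of the resulting plan has cost at most $0$. Hence $\mu(v)\ge M$, and so $\mu(v)=M$. ∎

Applying Lemma 8 $n$ times, starting from $F=\varnothing$, gives $\Lambda$ in time $O(n^2m)$. One call to $\mathsf{Sweep}$ completes the table within the same bound.

*Queries.* For each $s$, we store the upper envelope of the lines in Theorem 1. The slopes are sorted, so this takes time $O(n^2)$ in total. A binary search on the envelope gives $\mathit{val}(s,T)$ and a maximizing slope $M$. The strategy $\sigma_M$ is read from (1) in time $O(m)$. This proves Theorem 2.

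## 4 Expected Finite-horizon: Equivalence with Shortest Paths

Here APSP refers to directed graphs with polynomially bounded integer weights and no negative cycle. We give reductions in both directions.

**Theorem 3.** *Suppose that APSP can be solved in time $O(n^{3-\varepsilon})$, where $0<\varepsilon<1$. Then for $W=n^{O(1)}$ the value table can be computed in time $O(n^{3-\varepsilon/3}\log^3n)$. The reduction is deterministic.*

**Theorem 4.** *Let $H$ be a directed graph with $n$ vertices, $m$ edges and positive integer lengths, and let $L\ge1$ be an integer. In time $O(n+m)$ one can construct a weighted graph with a vertex $s$ such that $\mathit{val}(s,1)\ge0$ if and only if $H$ has a cycle of length at most $L$. The graph has $3n+1$ vertices, $O(n+m)$ edges, and weights of absolute value $O(n^3L)$.*

**Corollary 1.** *For polynomially bounded weights, the following problems are equivalent under subcubic reductions: APSP, deciding whether $\mathit{val}(s,1)\ge0$, and computing the value table. For such weights the table can be computed deterministically in time $O(n^{2.9999})$.*

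*Proof.* The table decides whether $\mathit{val}(s,1)\ge0$, and Theorem 3 reduces the table to APSP. By [17], a truly subcubic algorithm for detecting a triangle of negative weight yields one for APSP.

It remains to reduce this triangle problem to the cycle problem of Theorem 4. Given a loopless graph with weights in $[-R,R]$, where $R\ge1$, take three copies of its vertex set. Place its edges from each copy to the next, cyclically, and add $4R$ to every weight. Every cycle either has three edges, or has at least six edges and length at least $18R$. So there is a cycle of length at most $12R-1$ exactly when there is a negative triangle.

The time bound follows from Theorem 3 and the deterministic $O(n^{2.9995})$ algorithm for APSP of [1]. ∎

Later improvements of the APSP exponent, such as [2], can be substituted in Theorem 3.

### 4.1 Theorem 3: Algorithm and Complexity Analysis

We give a faster implementation of line 4 of $\mathsf{Sweep}$, for $q\le n$. The point is that paths with the same number of edges compare in the same way for every slope. Information about such paths can therefore be reused as $M$ grows.

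#### 4.1.1 Algorithm

*Phases.* Let $h=\lceil n^{\varepsilon/3}\rceil\ge2$. We group the steps into phases. A new phase begins before a step if more than $n/h$ vertices have left $Z$ since the current phase began. There are at most $h$ phases.

*Start of a phase.* Let $N_0$ be the set $N$ at this moment. For $x,y\in V$ and $1\le t\le h$, let $A_t(x,y)$ be the largest weight of an $N_0$-path from $x$ to $y$ with exactly $t$ edges, or $-\infty$ if there is none. Then $A_1$ is the weight matrix, and
$$A_{t+1}(x,y)=\max_{z\in N_0}\big(A_t(x,z)+A_1(z,y)\big).$$

After negating the weights, each such product is an APSP instance on an acyclic graph with three layers. We also obtain a maximizing $z$ for every entry, by multiplying the entries by $n$ and adding the index of $z$, in $\{0,\dots,n-1\}$, to the second factor. For every pair with $A_h(x,y)$ finite, we can then write down a corresponding path $P_{xy}$ in time $O(h)$.

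Consider those paths $P_{xy}$ whose $h-1$ inner vertices are distinct. We compute a set $Y\subseteq N_0$ that contains an inner vertex of each of them, by repeatedly choosing a vertex that is inner to the most remaining paths. Each choice removes at least a fraction $(h-1)/n$ of the remaining paths. Hence $|Y|=O((n/h)\log n)$, and with one counter per vertex the selection takes time $O(n^2h)$.

*A step.* For the current $M$, $N$ and $Z$, let
$$K=Y\cup(N\setminus N_0),\qquad a(x,y)=\min_{1\le t\le h}\big(Mt-A_t(x,y)\big),\qquad a(x,Z)=\min_{z\in Z}a(x,z).$$
Then $K\subseteq N$ and $|K|=O((n/h)\log n)$. Every vertex outside $K\cup Z$ lies in $N_0$.

**Lemma 9.** *For every $v\in V$, the value $D(v)$ is the minimum of*
$$a(y_0,y_1)+\dots+a(y_{p-1},y_p)+a(y_p,Z)$$
*over all $p\ge0$ and $y_1,\dots,y_p\in K$, where $y_0=v$.*

*Proof.* Every finite sum of this form is the cost of an $N$-path from $v$ to $Z$, so it is at least $D(v)$.

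For the converse, let $P$ be a least-cost $N$-path from $v$ to $Z$. We find a sum that is at most its cost, by induction on the number of edges of $P$.

Suppose first that $P$ visits $K\cup Z$ at one of the positions $1,\dots,h$, and let $y$ be the first such vertex. The prefix up to $y$ is an $N_0$-path, so it costs at least $a(v,y)$. If $y\in Z$, then $P$ ends at $y$ and we take $p=0$. If $y\in K$, the rest of $P$ is a least-cost $N$-path from $y$ to $Z$ with fewer edges, and the induction hypothesis applies.

Otherwise, the first $h$ edges of $P$ form an $N_0$-path to some $x\in N_0$. Replace them by $P_{vx}$. The number of edges is unchanged and the cost does not increase, so we again have a least-cost $N$-path. Its inner vertices are distinct by Lemma 5(c). Therefore $P_{vx}$ has an inner vertex in $Y$, and the first case applies to the new path. ∎

Summing Lemma 5(b) along paths gives $\pi(x)\le a(x,y)+\pi(y)$ and $\pi(x)\le a(x,Z)$ for all $x,y\in K$. So we can run Dijkstra's algorithm as in Section 3.2.2, on the graph with costs $a$ whose vertices are $K$ and one target representing $Z$. By Lemma 9 this computes $D$ on $K$, and for all other vertices
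$$D(v)=\min\Big(a(v,Z),\ \min_{y\in K}\big(a(v,y)+D(y)\big)\Big).$$
Given the numbers $a$, the step takes time $O(n|K|)$.

#### 4.1.2 Complexity analysis

At the start of a phase we store, for each pair $(x,y)$, the lower envelope of the lines $M\mapsto Mt-A_t(x,y)$. In each step, binary search then gives all $a(x,y)$ with $x\in V$ and $y\in K$ in time $O(n|K|\log n)$.

For each pair $(x,t)$, we also sort the vertices $y$ by decreasing $A_t(x,y)$. The value $\max_{z\in Z}A_t(x,z)$ is found by deleting vertices from the front of this list until one lies in $Z$. The deletions are permanent, because $Z$ only shrinks. So the numbers $a(x,Z)$ cost $O(nh)$ per step, plus $O(n^2h)$ per phase.

Each phase thus needs $O(hn^{3-\varepsilon}+hn^2\log n)=O(hn^{3-\varepsilon})$ time outside its steps. There are at most $h$ phases and $2n$ steps, so one call to $\mathsf{Sweep}$ takes time
$$O\Big(h^2n^{3-\varepsilon}+\frac{n^3\log^2n}{h}+n^2h\Big)=O\big(n^{3-\varepsilon/3}\log^2n\big).$$
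By Lemma 7, $O(\log n)$ calls suffice. This proves Theorem 3.

### 4.2 Theorem 4: Hardness

*Construction.* Let $H$ have vertices $1,\dots,n$ and length function $\mathrm{len}$. Delete all edges longer than $L$. Then add a self-loop of length $L+1$ to each vertex without a successor. Neither operation changes the answer.

Put $Q=n(n+1)$ and $B=(2L+1)Q$. The new graph has a vertex $s$ and, for $1\le i\le n$, the vertices $a_i$, $i$ and $z_i$. Its edges are as follows.

| edge | for | weight |
|---|---|---|
| $(s,a_i)$ | each $i$ | $-i$ |
| $(a_i,i)$ | each $i$ | $(i+1)B$ |
| $(x,y)$ | each edge $(x,y)$ of $H$ | $-2Q\,\mathrm{len}(x,y)$ |
| $(x,z_y)$ | each edge $(x,y)$ of $H$ | $-2Q\,\mathrm{len}(x,y)-yB$ |
| $(z_j,z_j)$ | each $j$ | $j$ |

By Theorem 1 and Lemma 1, $\mathit{val}(s,1)\ge0$ holds exactly when some plan from $s$ and some slope $M$ satisfy
$$u_t\ge M(t-1)\quad\text{for all }t\ge0.\tag{4}$$

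A plan that passes through $a_i$ and reaches $z_j$ corresponds to a path $P$ of $H$ from $i$ to $j$ with $k\ge1$ edges. Its utility on arrival in $z_j$ is
$$u_{k+1}=-i+(i-j)B+Q\big(2L+1-2\,\mathrm{len}(P)\big).\tag{5}$$

*From a cycle to a plan.* Let $P$ be a simple cycle through $i$ with $k\le n$ edges and length at most $L$. Take the corresponding plan, with $j=i$, and let $M=i$. Then $u_0=-M$. For $1\le t\le k+1$ we have $u_t\ge Q-i\ge i(t-1)$, since $it\le n(n+1)$. Every later edge has weight $i$. Hence (4) holds.

*From a plan to a cycle.* Suppose that (4) holds for a plan through $a_i$. Taking $t=0$ gives $M\ge i>0$. The plan cannot stay in the copy of $H$, where all weights are negative, so it reaches some $z_j$. Letting $t\to\infty$ gives $M\le j$, and thus $i\le j$.

By (4), $u_{k+1}\ge Mk>0$. If $j>i$, the right-hand side of (5) is negative, since $B=(2L+1)Q$. Therefore $j=i$, and (5) gives $\mathrm{len}(P)\le L$. So $P$ is a cycle of length at most $L$. This proves Theorem 4.

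## 5 Conclusion

Planning against an adversarial stopping time is governed by one critical slope per vertex. This lowers the dependence on the size of the graph from $n^{16}$ to $nm$, up to logarithmic factors, and solves all horizons and initial vertices together. For polynomially bounded weights, the problem is subcubic-equivalent to APSP.

We prove no unconditional lower bound. By Theorem 4, a polynomial improvement over $nm$ on sparse graphs would carry over to directed minimum-weight cycle with polynomially bounded positive lengths, for which the classical bound is $O(nm)$ [15]. We leave open whether $\tilde O(nm)$ operations suffice independently of the weights.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] I. Barouch Essayag and A. L. Zabokritskiy. Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.

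[3] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, and J. Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS, 2008.

[4] L. Brim and J. Chaloupka. Using strategy improvement to stay alive. *Int. J. Found. Comput. Sci.* 23(3), 2012.

[5] M. Cadilhac, A. Casares, and P. Ohlmann. Fast value iteration: a uniform approach to efficient algorithms for energy games. arXiv:2110.07346.

[6] K. Chatterjee and L. Doyen. Graph planning with expected finite horizon. LICS, 2019. Bounds are quoted from arXiv:1802.03642.

[7] K. Chatterjee and L. Doyen. Stochastic processes with expected stopping time. LICS, 2021. arXiv:2104.07278.

[8] K. Chatterjee, R. Ibsen-Jensen, and A. Pavlogiannis. Faster algorithms for quantitative verification in constant treewidth graphs. CAV, 2015.

[9] C. Comin and R. Rizzi. Improved pseudo-polynomial bound for the value problem and optimal strategy synthesis in mean payoff games. *Algorithmica* 77(4), 2017.

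[10] S. Forster, A. Skarlatos, and T. de Vos. Fast algorithms for energy games in special cases. arXiv:2307.08442, 2023.

[11] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34(3), 1987.

[12] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *J. ACM* 24(1), 1977.

[13] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.* 23, 1978.

[14] T. Kociumaka and A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. ESA, 2023.

[15] J. B. Orlin and A. Sedeño-Noda. An $O(nm)$ time algorithm for finding the min length directed cycle in a graph. SODA, 2017.

[16] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20(1), 1991.

[17] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM* 65(5), 2018.

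[18] U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *J. ACM* 49(3), 2002.
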